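# The Minimum Latency of Blind Demixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind demixing was proposed as a way to shorten packets: $s$ users send $N$ symbols each through unknown $K$-tap channels, and the base station decodes without first estimating the channels. Existing theory measures its progress against the number of unknowns, about $s(K+N)$. This paper determines the shortest block when the encoders may be designed and only the messages must be recovered. For $s\ge 2N$, the noiseless minimum over all continuously differentiable encoders and all decoders is exactly $sN+\Omega$, for an explicit overhead $\Omega$. For all other parameters, the formula is correct to within $N$ samples. When each of $s,K,N$ is small compared with the product of the other two, $\Omega=(2+o(1))\sqrt{sKN}$. The length $sN+\Omega$ is achieved by placing data on the poles of rational functions. The same square-root law, with the same constant, holds for any number of receive antennas. With one antenna, it also holds for arbitrary codebooks at high signal-to-noise ratio. Thus $s(K+N)$ can overstate the necessary latency by an unbounded factor, yet no blind scheme improves to first order on the overhead of a well-designed pilot-aided scheme.

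## I. Introduction

When many devices send short packets over multipath channels, pilots and guard intervals can occupy much of the transmission. Blind demixing [1], [2] aims to remove this cost. All users transmit in one block, and the receiver separates their messages without knowing the channels. Dong, Yang and Shi [1] developed this approach for low-latency orthogonal frequency division multiplexing (OFDM) systems and gave fast Riemannian algorithms for it.

The proposal raises a question that comes before the choice of algorithm: *how short can the block be, and how much overhead can blind operation remove?* The usual answer counts $sN$ message symbols and $sK$ channel taps. However, the receiver does not need the taps. With suitable encoders, the channel uncertainties of different users occupy largely the same subspace. The count then fails, and a lower bound must account for every way of creating such overlap.

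This paper proves such a bound and gives a matching scheme. Over a wide range of parameters, the unavoidable overhead is about $2\sqrt{sKN}$.

### A. Related Works

*1) Recovery with random encoders:* Ahmed, Recht and Romberg [3] treated one user by convex programming. For $s$ users, the guarantees in [1], [2], [4] require a blocklength quadratic in $s$. Jung, Krahmer and Stöger [5] reached $s(K+N)$ up to logarithmic and coherence factors. Modulated inputs are studied in [6], and sharp identifiability conditions for one user appear in [7], [8]. These works recover the channels together with the messages, which requires about $s(K+N)$ samples.

*2) Designed signals and noncoherent limits:* Multicarrier designs [9] separate users regardless of multipath. Walk, Jung and Hassibi [10] place one user's data on the zeros of a polynomial, which convolution preserves. High signal-to-noise ratio (SNR) limits without channel knowledge are known for point-to-point block-fading channels [11], [12] and for the two-user flat-fading uplink [13]. Those limits allow coding and time sharing over many blocks. Here all users must be served in the same block. To our knowledge, no earlier converse captures the joint dependence on $s$, $K$ and $N$.

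*3) Borrowed tools:* The decoder uses the Prony and matrix pencil methods [14]. Collecting interference in the polynomial part of a rational function is the idea behind cross-subspace alignment [15]. The noiseless converse uses the alignment width of Li and Özgür [16] and their concavity lemma. It also uses a chain decomposition that is a form of Brunovský's normal form [17]. Proofs of the required versions are included.

### B. Contributions

1. We find the exact noiseless minimum blocklength for $s\ge2N$, and determine it to within one user's payload in every case (Theorem 1).
2. We construct a scheme of length $sN+\Omega$ whose decoder uses only linear algebra (Section III).
3. We show that $R$ receive antennas divide the payload term by $R$ but leave the overhead essentially unchanged (Theorem 2).
4. We prove the square-root law, including its constant, for arbitrary codebooks in Gaussian noise (Theorem 3).

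### C. Organization and Notations

Section II formulates the problem, Section III describes the scheme, and Section IV states the results. Section V concludes. The proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The space of complex polynomials of degree less than $a$ is $\mathcal P_a$, and polynomials are identified with their coefficient vectors. A product of subspaces means the span of the pairwise products. The symbols $A^{\mathsf H}$, $A^\dagger$ and $\preceq$ denote the conjugate transpose, the pseudoinverse and the semidefinite order. Logarithms are natural, and $s\ge2$ throughout.

## II. System Model and Problem Formulation

### A. System Model

We use the cyclic convolution model of [1], in the Fourier domain. As there, the blocklength $L$ excludes the single cyclic prefix of the block. Put
$$z_l=e^{-2\pi \mathrm i(l-1)/L},\qquad Z=\mathrm{diag}(z_1,\dots,z_L),$$
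and write $p\cdot u=p(Z)u$ for a polynomial $p$ and $u\in\mathbb C^L$. User $k$ sends $f_k\in\mathbb C^L$. Antenna $m\in[R]$ receives
$$y^{(m)}=\sum_{k=1}^s h_k^{(m)}\cdot f_k+e^{(m)},\tag{1}$$
where the channels $h_k^{(m)}\in\mathcal P_K$ are unknown to all parties. The setting of [1] has $R=1$ and $f_k$ linear in the message.

### B. Minimum Blocklength

**Definition 1 (Exact recovery).** Let the noise in (1) be zero. A length $L$ is feasible if there are

- nonempty open message sets $\mathcal X_k\subset\mathbb C^N$,
- encoders $f_k:\mathcal X_k\to\mathbb C^L$ that are $C^1$ in the real sense, and
- a decoder that returns $x=(x_1,\dots,x_s)$ from the received vectors for Lebesgue-almost every $(x,h)$.

The least feasible length is $L_R^\star$.

Thus $N$ counts symbols delivered without scaling ambiguity. The next definition drops all regularity assumptions on the encoders.

**Definition 2 (Reliable communication).** Let $R=1$, let the taps be independent $\mathcal{CN}(0,1)$, and let $e\sim\mathcal{CN}(0,\rho^{-1}I)$. Each user independently sends a uniformly chosen word from its own codebook in the unit ball of $\mathbb C^L$. A length $L$ is feasible if, along a sequence $\rho\to\infty$, there are codebooks of size $\rho^{N+o(1)}$ whose joint decoding error probability tends to zero. The least feasible length is $L^\sharp$.

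### C. Problem Analysis

Given the codewords, each noiseless received vector lies in
$$V=\sum_{k=1}^s\mathcal P_K\cdot f_k .$$
Lemma 1 below shows that exact recovery requires $L\ge \dim V+sN/R$. For Gaussian encoding matrices, $\dim V=\min\{L,sK\}$ generically. With one antenna, they therefore need $L\ge s(K+N)$, whatever the decoder.

Ordinary multiuser OFDM can already do better. Suppose $r$ divides $N$. Give each user $r$ of $sr$ subcarriers, and send one pilot symbol and $N/r$ data symbols, each with its own prefix. This takes
$$\Big(\frac Nr+1\Big)(sr+K-1)=sN+sr+\frac{(K-1)N}{r}+K-1\tag{2}$$
samples. Balancing pilots against prefixes gives an overhead near $2\sqrt{sKN}$. The main task is to show that every code, including every blind nonlinear one, faces this tradeoff.

## III. Pole Modulation and Decoding Algorithm

For integers $1\le r<K$, define
$$\Phi(r)=(s-1)r+(K-1-r)\Big\lceil \frac Nr\Big\rceil+N+1,\qquad \Omega=\min\Big\{sK,\ \min_{1\le r<K}\Phi(r)\Big\}.\tag{3}$$
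Since $\Phi$ is nondecreasing for $r\ge N$, it suffices to construct a scheme for each $r\le\min\{N,K-1\}$.

### A. Encoder

Set $D=sr$ and $M=\lceil N/r\rceil$. Put $n_1=1$ and $n_i=r$ for $2\le i\le\lfloor N/r\rfloor$. If $r\nmid N$, put $n_M=N-r\lfloor N/r\rfloor$. Then $r+\sum_{i\ge2}n_i=N$.

Choose $D$ disjoint open discs whose closures avoid $0,z_1,\dots,z_L$, and assign $r$ of them to each user. User $k$ forms two kinds of polynomials:

- Its first $r$ symbols select one point $\theta_j$ in each of its discs. Let $q_k$ be the monic polynomial with these roots.
- Its remaining symbols are the coefficients of $p_{ki}\in\mathcal P_{n_i}$, $2\le i\le M$. Set $p_{k1}=1$.

Partition the subcarriers into groups $\Gamma_1,\dots,\Gamma_M$ and transmit
$$f_k[l]=\frac{p_{ki}(z_l)}{q_k(z_l)},\qquad l\in\Gamma_i .\tag{4}$$

To specify the group sizes, choose $1\le M_1\le\lfloor N/r\rfloor$, and let $a_1=\lceil D/M_1\rceil$ and $a_2=\lceil D/R\rceil$. Take $|\Gamma_i|=g_i+T_i$, where
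$$g_i=K-1-r+n_i,\qquad T_i=\begin{cases}a_1+a_2,& i\le M_1,\\ \lceil sn_i/R\rceil,& i>M_1.\end{cases}$$

### B. Decoding Algorithm

If $\theta_j$ belongs to user $k$, let $\alpha_{ij}=p_{ki}(\theta_j)$ and $\beta_{mj}=h_k^{(m)}(\theta_j)/q_k'(\theta_j)$. By partial fractions, antenna $m$ observes on $\Gamma_i$ the values of
$$\pi_{im}(z)+\sum_{j=1}^D\frac{\alpha_{ij}\beta_{mj}}{z-\theta_j},\qquad \pi_{im}\in\mathcal P_{g_i}.\tag{5}$$
The polynomial parts of all users add up inside the same space $\mathcal P_{g_i}$. This is the source of the saving.

Let $\gamma_i(z)=\prod_{l\in\Gamma_i}(z-z_l)$. For $0\le n<T_i$, the product of (5) and $z^n/\gamma_i(z)$ is $O(z^{-2})$ at infinity. Its residues therefore sum to zero, which gives
$$u_{im}[n]:=-\sum_{l\in\Gamma_i}\frac{z_l^n\,y_l^{(m)}}{\gamma_i'(z_l)}=\sum_{j=1}^D\frac{\alpha_{ij}\beta_{mj}}{\gamma_i(\theta_j)}\,\theta_j^n .\tag{6}$$

**Algorithm 1: Pole decoding**

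1. Compute the moments (6).
2. For $\epsilon\in\{0,1\}$, form $H_\epsilon=(u_{im}[n+n'+\epsilon])$. Rows are indexed by $i\le M_1$, $0\le n<a_1$. Columns are indexed by $m\le R$, $0\le n'<a_2$.
3. Read the $\theta_j$ from the nonzero eigenvalues of $H_1H_0^\dagger$. Read $\alpha_{ij}$, $i\le M_1$, from the eigenvectors, normalized by $\alpha_{1j}=1$. Then obtain $\beta$ from $H_0$.
4. For $2\le i\le M_1$, interpolate the $p_{ki}$. For $i>M_1$, solve (6), which is now linear in the $p_{ki}$.

**Proposition 1.** *Without noise, Algorithm 1 recovers the messages for almost every $(x,h)$.*

*Proof:* See Appendix A. ∎

### C. Blocklength and Computational Complexity

Since $\sum_i g_i=\Phi(r)-D$, the blocklength is $\Phi(r)-D+\sum_iT_i$. In particular,
$$\begin{aligned}L&=sN+\Phi(r)&&\text{if }R=M_1=1,\\ L&\le sN/R+\Phi(r)+2M&&\text{if }M_1=\lfloor N/r\rfloor.\end{aligned}\tag{7}$$
Decoding takes one eigendecomposition and a number of arithmetic operations polynomial in $L$ and $R$.

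**Remark 1.** The scheme needs no scheduling. Disjoint discs can be assigned to an arbitrarily large population. If at most $s$ users transmit, the eigenvalues identify them, and the same proof applies at the same blocklength.

## IV. Main Results

**Theorem 1 (Minimum blocklength).** *For all $s\ge2$ and $K,N\ge1$,*
$$sN+\max\Big\{\Omega-\Big(N-\frac s2\Big)_+,\ \frac\Omega2\Big\}\le L_1^\star\le sN+\Omega .$$
*In particular,*
$$L_1^\star=sN+\Omega\qquad\text{whenever } s\ge2N .$$
*Equality also holds if $K\ge(s-1)N$ or $N>(s-1)(K-1)$. For all parameters, a pilot-aided scheme with affine encoders has length at most $sN+\Omega+K-1$.*

**Theorem 2 (Multiple antennas).** *For every $R\ge1$,*
$$\frac{sN}R+\Omega-\Big(N-\frac s2\Big)_+\le L_R^\star\le\frac{sN}R+\Omega+2N .$$

*Proof:* The upper bounds of both theorems are proved in Appendix A and the lower bounds in Appendix B. ∎

To interpret $\Omega$, put $\Lambda=2\sqrt{(s-1)(K-1)N}$. Then
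$$\min\{sK,\Lambda+1\}\le\Omega\le\Lambda+s+K.\tag{8}$$
The left inequality follows by dropping the ceiling in (3) and applying the arithmetic–geometric mean inequality. For the right one, let $r=\lceil\sqrt{(K-1)N/(s-1)}\,\rceil$. Use $\Phi(r)$ if $1\le r<K$, and use $sK$ otherwise.

Consider the regime
$$s+K+N=o\big(\sqrt{sKN}\big),\tag{9}$$
in which each parameter is small compared with the product of the other two. Uniformly in $R$, Theorem 2 and (8) give
$$L_R^\star=\frac{sN}{R}+(2+o(1))\sqrt{sKN}.$$
Hence even an arbitrarily large array leaves a latency of about $2\sqrt{sKN}$.

For a numerical example, take $s=K=101$, $N=16$ and $R=1$. Gaussian encoding matrices need at least $11{,}817$ samples. The scheme (2) with $r=4$ uses $2{,}520$. The exact minimum is $2{,}417$. In general, for $s\ge2N$, blind operation saves at most $K-1$ samples over pilots.

Dimension arguments leave open the possibility that discrete, fractal or power-layered codes do much better. The last theorem excludes this.

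**Theorem 3 (Arbitrary codebooks).** *Let $\Delta=L^\sharp-sN$. Then $0\le\Delta\le\Omega$. Moreover, for every integer $1\le J<K$ and every $\tau\in(0,1)$,*
$$2\sqrt{K-J}\Big[\sqrt{(L^\sharp-\Delta/\tau)_+}-\sqrt{2\Delta}\Big]\le\Big(1+\frac1{\log(1/\tau)}\Big)\Delta+\frac K\tau\Big(3+\frac{N+K}J\Big).\tag{10}$$
*Consequently, in the regime (9),*
$$L^\sharp=sN+(2+o(1))\sqrt{sKN}.$$

*Proof:* See Appendix A for the upper bound and Appendix C for the rest. ∎

## V. Conclusion and Future Work

Serving $s$ users in one block over unknown multipath costs about $2\sqrt{sKN}$ samples beyond the payload in the regime (9). Generic encoders pay $sK$, while a well-designed pilot-aided scheme is optimal to first order. Pole modulation attains the exact minimum for short messages and needs no scheduling.

Two questions remain. Outside the equality cases of Theorem 1, a gap of less than $N$ samples is left. Also, Theorem 3 lets the SNR grow before the dimensions do. At fixed SNR, weak directions of $V$ can fall below the noise, and pole decoding may be ill conditioned. We make no optimality claim in that setting.

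## Appendix A: Proofs of the Upper Bounds

*Proof of Proposition 1.* Let $\Theta=\mathrm{diag}(\theta_j)$. By (6),
$$H_\epsilon=U\Theta^\epsilon W^{\top},\qquad U_{(i,n),j}=\frac{\alpha_{ij}\theta_j^n}{\gamma_i(\theta_j)},\qquad W_{(m,n'),j}=\beta_{mj}\theta_j^{n'}.$$
Fix the poles. Since $r<K$, the linear map $h\mapsto\beta$ is onto. For $2\le i\le M_1$ we have $n_i=r$, so the $\alpha_{ij}$ are linear coordinates for the $p_{ki}$.

Treat all $\alpha_{ij}$, $i\le M_1$, as free variables. Assign each pole to one index $i$, using each index at most $a_1$ times. Set the assigned $\alpha_{ij}$ to one and the others to zero. Then $U$ consists of scaled Vandermonde blocks and has rank $D$. So some $D\times D$ minor is a nonzero polynomial. It is homogeneous in the variables of each column, and hence remains nonzero after setting $\alpha_{1j}=1$. The same construction applies to $W$.

Thus $U$ and $W$ have full column rank almost everywhere, and $H_1H_0^\dagger=U\Theta U^\dagger$. The poles are distinct and nonzero, so step 3 finds $\Theta$, $U$ and $W^\top=U^\dagger H_0$. The discs identify the owner of each pole.

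For $i>M_1$, the matrix of the system in step 4 is linear in $\beta$. It therefore suffices to find one $\beta$ for which it is injective. Select $n_i$ poles from each user, and distribute them among the antennas with at most $T_i$ per antenna. Set the corresponding $\beta_{mj}$ to one and the others to zero. The resulting Vandermonde systems determine each $p_{ki}$ at $n_i$ points, and hence determine $p_{ki}$. Fubini's theorem completes the proof. ∎

*Theorems 1 and 2.* If $\Omega=\Phi(r)$ for some $r$, use (7) and $M\le N$.

If $\Omega=sK$, give each user $K$ private pilot subcarriers, which reveal its channels. List the $sN$ symbols user by user, and assign them cyclically to $\max\{N,\lceil sN/R\rceil\}$ further subcarriers. Each subcarrier carries at most $R$ symbols, all from different users, and these can be separated for almost every channel. The length is $s(K+N)$ for $R=1$, and at most $sK+sN/R+N$ in general.

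This last scheme is already pilot-aided and affine. For such a scheme when $R=1$ and $\Omega=\Phi(r)$, fix the poles in advance and take $T_1=D$. Group 1 is then a pilot, and (6) determines $\beta$. Place all $N$ symbols in $\lceil N/r\rceil$ further groups, with $n_i\le r$ and $T_i=sn_i$. Step 4 decodes them. The total length is $sN+\Phi(r)+K-1$.

*Theorem 3.* Use the scheme of length $sN+\Omega$, with $R=M_1=1$ in the case of pole modulation. Restrict the messages to closed cubes inside their domains, and rescale the codewords into the unit ball. In each cube take a QAM grid of spacing $\rho^{-1/2}\log\rho$. It has $\rho^{N+o(1)}$ points.

For $(x,h)$ in an open set of full measure, the decoder inverts only nonsingular square matrices and computes only simple eigenvalues. It is therefore Lipschitz near the noiseless observation. Given $\varepsilon>0$, choose a compact subset of this open set whose interior has probability at least $1-\varepsilon$ under uniform messages and Gaussian channels.

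The grid distributions converge weakly to the uniform ones. So for large $\rho$, with probability at least $1-2\varepsilon$, the decoder is Lipschitz with a fixed constant on a ball of fixed radius about the noiseless observation. The noise is of smaller order than the grid spacing in probability, and rounding then recovers the messages. Since $\varepsilon$ is arbitrary, $L^\sharp\le sN+\Omega$. ∎

## Appendix B: Lower Bounds in Theorems 1 and 2

The proof has three parts. A small $V$ forces a polynomial relation of low degree among the codewords. Such a relation limits how many symbols a user can send. A finer study of the relations of least degree then gives the exact value.

Fix a feasible scheme. For $S\subset[s]$, let
$$V_a(S)=\sum_{k\in S}\mathcal P_a\cdot f_k,\qquad \psi_S(a)=\dim V_a(S).$$
We omit $S$ when $S=[s]$, and write $V=V_K$ and $v=\psi(K)$. A *syzygy* is a tuple of polynomials with $\sum_kq_k\cdot f_k=0$. Its degree is $\max_k\deg q_k$. The derivative of $f_k$ in the direction $\dot x_k$ is denoted by $\dot f_k$.

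**Lemma 1.** *There is a product $\mathcal X'$ of open balls on which the supports of the $f_k$ and all $\psi_S(a)$, $a\le K+1$, are constant. At some $x\in\mathcal X'$:*

*(a) $L\ge v+sN/R$;*

*(b) if $\dot x_k\ne0$, then $\mathcal P_K\cdot\dot f_k\not\subset V$;*

*(c) every syzygy of degree less than $K$ satisfies $q_k\cdot\dot f_k\in V$ for all $k$ and $\dot x_k$.*

*Proof:* Ranks and indicators of nonvanishing are bounded, integer valued and lower semicontinuous. Maximizing them one after another gives $\mathcal X'$. In the same way, the real differential of $(x,h)\mapsto y$ has constant rank near some $(x,h)$ with $x\in\mathcal X'$.

By the constant rank theorem, there are local $C^1$ coordinates $(\xi,\zeta)$ in which $y$ depends only on $\xi$ and the $\zeta$-directions span $\ker dy$. The decoder is correct almost everywhere. By Fubini's theorem and continuity, $x$ does not depend on $\zeta$. Hence $\ker dy\subset\ker dx$.

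Channel variations fill $V^R$. The real-linear map
$$\dot x\mapsto\Big(\sum_kh_k^{(m)}\cdot\dot f_k \bmod V\Big)_{m\in[R]}$$
is therefore injective, which gives (a) and (b).

Since $\psi(K)$ is constant, a syzygy of degree less than $K$ extends to a $C^1$ family of such syzygies. Differentiating in $x_k$ gives $q_k\cdot\dot f_k=-\sum_j\dot q_j\cdot f_j\in V$. ∎

The supports are constant, so $\dot f_k$ vanishes wherever $f_k$ does. From now on we discard the subcarriers on which all $f_k$ vanish. This does not change any $\psi_S(a)$, and afterwards $V$ lies in no coordinate hyperplane. Put
$$M=\dim(V+ZV)-\dim V=\psi(K+1)-\psi(K).$$

**Lemma 2.** *If $H\subset\mathcal P_K$ is a nonzero subspace of codimension $c$, then*
$$\dim\{u:H\cdot u\subset V\}-\dim\{u:\mathcal P_K\cdot u\subset V\}\le cM .$$

*Proof:* Let $W$ be the annihilator of $V$ under the bilinear form $w^\top u$. The two spaces in the statement are the annihilators of $H\cdot W$ and $\mathcal P_K\cdot W$.

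Set $W_j=\{w:\mathcal P_{j+1}\cdot w\subset W\}$ and $d_j=\dim W_j$. Then $d_0-d_1=M$. Since $W$ contains no coordinate vector, polynomial interpolation gives $W_j=0$ for $j\ge L-1$.

Choose a complement $C_j$ of $W_{j+1}+ZW_{j+1}$ in $W_j$. The identity $W_{j+1}\cap ZW_{j+1}=ZW_{j+2}$ gives
$$\dim C_j=d_j-2d_{j+1}+d_{j+2}.$$
These dimensions sum to $M$. Iterating $W_j=C_j+\mathcal P_2\cdot W_{j+1}$ yields
$$W=\sum_{i=1}^M\mathcal P_{m_i}\cdot w_i$$
for some vectors $w_i$ and integers $m_i\ge1$.

Multiplying an element of largest degree by powers of $z$ shows that
$$\dim(H\mathcal P_m)\ge\dim H+m-1.\tag{11}$$
So $H\mathcal P_{m_i}$ has codimension at most $c$ in $\mathcal P_{K+m_i-1}$. Summing over $i$ shows that $H\cdot W$ has codimension at most $cM$ in $\mathcal P_K\cdot W$. ∎

**Lemma 3.** *We have $v\ge\Omega-(N-s/2)_+$ and $v\ge\Omega/2$. If $K\ge(s-1)N$ or $N>(s-1)(K-1)$, then $v\ge\Omega$.*

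Together with Lemma 1(a), this proves the lower bounds in Theorems 1 and 2.

*Proof:* We may assume $v<sK$. Let $r\le K-1$ be the least degree of a nonzero syzygy. Then $\psi(r)=sr$. Write $\psi(r+1)=sr+M'$, where $M'\le s-1$.

Multiplication by $Z$ maps $V_a/V_{a-1}$ onto $V_{a+1}/V_a$, so $\psi$ is concave. Therefore $M'\ge M$ and
$$v\ge sr+M'+(K-1-r)M\ge sr+(K-r)M.\tag{12}$$

The syzygies of degree at most $r$ form a space of dimension $s-M'$. Let $Q_k$ be its projection on the $k$th entry, and let $A=\{k:Q_k\neq0\}$. This set is nonempty.

For $k\in A$, put $H=Q_k\mathcal P_{K-r}$. By (11), $H$ has codimension at most $r+1-\dim Q_k$ in $\mathcal P_K$. Lemma 1(c) gives $H\cdot\dot f_k\subset V$. By Lemma 1(b), the map $\dot x_k\mapsto\dot f_k$ embeds a space of real dimension $2N$ in the quotient of the two spaces in Lemma 2. Hence
$$N\le(r+1-\dim Q_k)M\le rM.\tag{13}$$
In particular $r\ge1$ and $M\ge\lceil N/r\rceil$. Thus (12) gives
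$$v\ge\Phi(r)-(N+1-r-M').\tag{14}$$

Since $N\le rM\le sr\le v$, we obtain $\Omega\le v+N\le2v$. Also, (13) is impossible when $N>(s-1)(K-1)$, so $v=sK$ in that case.

Next suppose $K\ge(s-1)N$. If $M=1$, then $r\ge N$ and (12) gives $v\ge K+(s-1)N$. If $M\ge2$, then $v\ge2K\ge K+(s-1)N$. On the other hand $\Omega\le K+(s-1)N$, by using $\Phi(N)$ if $N<K$ and $sK$ otherwise. So $v\ge\Omega$.

It remains to prove $v\ge\Omega-(N-s/2)_+$. There are three cases.

*Case 1: $M'\ge s/2$.* The claim follows from (14) and $r\ge1$.

*Case 2: $\dim Q_k\ge2$ for some $k$.* By (13), $N\le(r-1)M$, so $r\ge2$. Then (12) gives
$$\Phi(r-1)\le(s-1)(r-1)+(K-r)M+N+1\le v+N-s .$$

*Case 3: $M'<s/2$ and $Q_k=\mathbb Cq_k$ for all $k\in A$.* We show that $N+1\le r+M'$, which by (14) gives $v\ge\Phi(r)$.

Put $u_k=q_k\cdot f_k$. For $S\subset A$, let $\mathrm{rk}(S)$ be the rank of $(u_k)_{k\in S}$. Linear relations among these vectors correspond exactly to syzygies of degree at most $r$ supported on $S$. Both $\mathrm{rk}(S)$ and $\dim Q_k$ are determined by the numbers $\psi_{S'}(r+1)$, so they are constant on $\mathcal X'$. Moreover,
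$$\mathrm{rk}(A)=|A|-s+M'\le M',\qquad |A|-2\,\mathrm{rk}(A)\ge s-2M'>0.$$

Choose a minimal set $S\subset A$ with $|S|>2\,\mathrm{rk}(S)$. It is nonempty. Deleting one or two elements cannot lower its rank, since the smaller set would then satisfy the same inequality.

Consequently, for $j\in S$ and any user $k\ne j$, some syzygy of degree at most $r$ has $j$th entry $q_j$ and $k$th entry zero. It remains a syzygy when $x_k$ varies. Thus $Q_j$ and $\mathbb Cu_j$ do not depend on $x_k$.

Now fix $k\in S$. The space
$$U=\mathrm{span}\{u_j:j\in S\setminus\{k\}\}$$
does not depend on $x_k$, always contains $u_k$, and has dimension at most $M'$. Choose $q_k$ to be $C^1$ in $x_k$, which constant rank permits. Differentiating $q_k\cdot f_k\in U$ gives
$$q_k\cdot\dot f_k\in U':=U+\mathcal P_{r+1}\cdot f_k .$$
Since $q_k\cdot f_k\in U$, we have $\dim U'\le M'+r$.

Let $E$ be the space of vectors $u$ supported on $\mathrm{supp}f_k$ with $q_k\cdot u\in U'$. Let $I$ be the set of $l\in\mathrm{supp}f_k$ with $q_k(z_l)=0$, so that $|I|\le r$. Multiplication by $q_k$ on $E$ has a kernel of dimension $|I|$. Its image lies in the subspace of $U'$ vanishing on $I$. That subspace has codimension $|I|$ in $U'$, because $\mathcal P_{r+1}\cdot f_k$ takes arbitrary values on $I$. Therefore $\dim E\le M'+r$.

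Finally, $E$ contains $\mathbb Cf_k$ and every $\dot f_k$. By Lemma 1(b), the derivatives form a space of real dimension $2N$ that meets $\mathbb Cf_k$ only in zero. Also $f_k\ne0$, since otherwise all $\dot f_k$ would vanish. Hence $N+1\le\dim E\le M'+r$. ∎

## Appendix C: Lower Bound in Theorem 3

Here log-determinants replace dimensions, and approximate syzygies replace exact ones. These syzygies give a short description of the received vector, which bounds its entropy. Averaging over noise levels produces the sharp constant.

Put $L=L^\sharp$, and take a sequence of codes as in Definition 2. Fix $J$, $\tau$ and $\eta\in(0,1)$, and write $\lambda=\log\rho$. Constants $C,c>0$ may depend on $s,K,N,J,\tau,\eta$. All $o(1)$ and $O(1)$ terms refer to $\rho\to\infty$, uniformly in $t\in[\tau,1]$ and in the codewords.

For a tuple $f=(f_1,\dots,f_s)$, define
$$\Sigma_a(f)=\rho^{-t}I+\sum_{k=1}^s\sum_{i=0}^{a-1}Z^if_kf_k^{\mathsf H}Z^{-i},\qquad \Psi_t(a;f)=\frac1\lambda\log\det\big(\rho^t\Sigma_a(f)\big).$$
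We use the standard inequality
$$\frac{\det(A+B+S)}{\det(A+B)}\le\frac{\det(A+S)}{\det A},\qquad A\succ0,\quad B,S\succeq0.\tag{15}$$

By (15), adding shift $a$ to shifts $0,\dots,a-1$ gains no more than adding it to shifts $1,\dots,a-1$. Since $Z$ is unitary, it follows that $\Psi_t(a;f)$ is concave in $a$. It is also nondecreasing in $a$ and zero at $a=0$. As a function of $t\in[0,1]$, it is convex with derivative in $[0,L]$, and $\Psi_0(K;f)=o(1)$.

### Step 1: Consequences of reliable decoding

Let $\mathsf h$ denote differential entropy. Fano's inequality gives $I(f;y)\ge(sN-o(1))\lambda$. The power constraint gives $\mathsf h(y)\le O(1)$. Given $f$, the vector $y$ is Gaussian, so
$$\mathsf h(y\mid f)=\lambda\big(\mathbb E\Psi_1(K;f)-L\big)+O(1).$$
It follows that $\mathbb E\Psi_1(K;f)\le\Delta+o(1)$ and $\mathsf h(y)\ge-(\Delta+o(1))\lambda$. In particular $\Delta\ge0$.

Obtain $y_t$ from $y$ by adding independent Gaussian noise, so that the total noise variance is $\rho^{-t}$. This cannot decrease entropy. Using convexity in $t$, we get
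$$\mathbb E\Psi_t(K;f)\le t\Delta+o(1),\qquad \mathsf h(y_t)\ge-(\Delta+o(1))\lambda.\tag{16}$$

### Step 2: Approximate syzygies

Let $A_k=[f_k,Zf_k,\dots,Z^{J-1}f_k]$, and set
$$\Sigma^{(k)}=\Sigma_J(f)-A_kA_k^{\mathsf H},\qquad B_k=A_k^{\mathsf H}(\Sigma^{(k)})^{-1}A_k .$$
Note that $\Sigma^{(k)}$ does not depend on $f_k$. Let $r_k(f)$ be the number of eigenvalues of $B_k$ exceeding $1/\eta$.

**Lemma 4.** *We have $\sum_kr_k(f)\le(1+\eta)\,\partial_t\Psi_t(J;f)$. Moreover, for $0\le j<J$ there is a set $\mathcal Q_j\subset\mathcal P_{j+1}$, independent of $f$ and of size at most $C\rho^{2tj}$, with the following property. If $r_k(f)=j$, then some $\hat q\in\mathcal Q_j$ satisfies*
$$\|\hat q\|\le C,\qquad|\det\hat q(Z)|^2\ge c\rho^{-tj},\qquad(\hat q\cdot f_k)(\hat q\cdot f_k)^{\mathsf H}\preceq C\,\Sigma^{(k)}.\tag{17}$$

*Proof:* The Woodbury identity gives $A_k^{\mathsf H}\Sigma_J^{-1}A_k=B_k(I+B_k)^{-1}$. This matrix has trace at least $r_k/(1+\eta)$. The traces sum over $k$ to $\partial_t\Psi_t(J;f)$, which proves the first claim.

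Suppose $r_k=j<J$. The eigenvectors of $B_k$ with eigenvalues at most $1/\eta$ span a subspace of codimension $j$ in $\mathcal P_J$. It contains a unit vector $q\in\mathcal P_{j+1}$. Since $A_kq=q\cdot f_k$,
$$(q\cdot f_k)(q\cdot f_k)^{\mathsf H}\preceq\eta^{-1}\Sigma^{(k)}.$$
For $j=0$, take $\mathcal Q_0=\{1\}$.

For $j\ge1$, put $\delta=\rho^{-t/2}$. Take a $\delta$-net of the unit sphere of $\mathcal P_{j+1}$ with at most $(3/\delta)^{2j+2}\le C\rho^{2tj}$ points. For each net point $\tilde q$, one of the $L+1$ disjoint open discs of radius $\delta$ centered at $-2n\delta$, $0\le n\le L$, contains none of the values $\tilde q(z_l)$. For that $n$, put $\hat q=\tilde q+2n\delta$ in $\mathcal Q_j$. Then $|\hat q(z_l)|\ge\delta$ for all $l$.

Vandermonde matrices on distinct nodes are invertible, so at most $j$ of the values $|\tilde q(z_l)|$ lie below a constant $c_0>0$. At all other nodes,
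$$|\hat q(z_l)|\ge\max\{\delta,\,c_0-2L\delta\}\ge \frac{c_0}{2L+1}.$$
This proves the determinant bound. Finally, choose $\tilde q$ within $\delta$ of $q$. Then $\|(\hat q-q)\cdot f_k\|\le C\delta$, and $\delta^2I\preceq\Sigma^{(k)}$ gives the last part of (17). ∎

### Step 3: An entropy bound

Fix a reference tuple $f'$ of codewords, and write $\Sigma_a=\Sigma_a(f')$. For the random transmitted word $f_k$, let $j_k$ be the value of $r_k$ at the tuple obtained from $f'$ by replacing $f'_k$ with $f_k$. Define
$$X(f')=\sum_k\mathbb E j_k,\qquad \mu(f')=\frac{\Psi_t(K;f')-\Psi_t(J;f')}{K-J},\qquad b=3+\frac{N+K}J .$$

**Lemma 5.** *For every $f'$,*
$$tL-\Delta\le2\Psi_t(K;f')+X(f')\big(\mu(f')+b\big)+o(1).$$

*Proof:* Given $f_k$, user $k$ contributes the covariance
$$\Xi_k=\sum_{i<K}Z^if_kf_k^{\mathsf H}Z^{-i}.$$
We define a label $\xi_k$, and a matrix $S_k$ determined by the label, such that $\Xi_k\preceq CS_k$.

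*Users with $j_k=j<J$.* Let $\xi_k=(j,\hat q)$, with $\hat q$ from Lemma 4, and put
$$S_k=\hat q(Z)^{-1}\Sigma_{2K}\,\hat q(Z)^{-\mathsf H}.$$
We have $\Sigma^{(k)}\preceq\Sigma_J$, and $Z^i\Sigma_JZ^{-i}\preceq\Sigma_{2K}$ for $i<K$. So (17) gives $\Xi_k\preceq CS_k$.

By Cauchy–Schwarz, $\hat q(Z)\Sigma_{2K}\hat q(Z)^{\mathsf H}\preceq C\Sigma_{2K+j}$. Hence
$$\det(\Sigma_{2K}+S_k)=\frac{\det\big(\hat q(Z)\Sigma_{2K}\hat q(Z)^{\mathsf H}+\Sigma_{2K}\big)}{|\det\hat q(Z)|^2}\le C\rho^{tj}\det\Sigma_{2K+j}.$$
Concavity in $a$ now gives
$$\frac{\det(\Sigma_{2K}+S_k)}{\det\Sigma_{2K}}\le C\rho^{\,j(t+\mu(f'))}.$$
Given $j$, the label takes at most $C\rho^{2tj}$ values.

*Users with $j_k=J$.* Let $\xi_k=(J,f_k)$ and $S_k=\Xi_k$. This matrix has bounded norm and rank at most $K$, so the same determinant ratio is at most $C\rho^{tK}$. The label takes at most $\rho^{N+o(1)}$ values.

Let $\mathsf H(\xi_k)$ be the Shannon entropy of the label. Since $t\le1$ and $j_k$ takes at most $J+1$ values, the two cases give
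$$\mathsf H(\xi_k)+\mathbb E\log\frac{\det(\Sigma_{2K}+S_k)}{\det\Sigma_{2K}}\le\lambda\Big[(\mu(f')+b)\,\mathbb Ej_k+o(1)\Big].\tag{18}$$

Given all the labels, the second moment matrix of $y_t$ is at most $C(\Sigma_{2K}+\sum_kS_k)$. The Gaussian maximum entropy bound, followed by (15) and (18), yields
$$\begin{aligned}\mathsf h(y_t)&\le\sum_k\mathsf H(\xi_k)+\mathbb E\log\det\Big(\Sigma_{2K}+\sum_kS_k\Big)+O(1)\\&\le\lambda\Big[\Psi_t(2K;f')-tL+X(f')(\mu(f')+b)+o(1)\Big].\end{aligned}$$
Concavity gives $\Psi_t(2K;f')\le2\Psi_t(K;f')$. Comparing with (16) proves the lemma. ∎

### Step 4: Averaging over references and noise levels

Take square roots in Lemma 5, and use
$$2\sqrt{t(K-J)\,X(\mu+b)}\le tX+(K-J)(\mu+b).$$
This gives
$$2\sqrt{t(K-J)}\Big[\sqrt{(tL-\Delta)_+}-\sqrt{2\Psi_t(K;f')}\Big]\le tX(f')+\Psi_t(K;f')-\Psi_t(J;f')+Kb+o(1).$$

Now let $f'$ be an independent copy of $f$, and put $\varphi(t)=\mathbb E\Psi_t(J;f)$. The users are independent, so replacing $f_k'$ by $f_k$ does not change the distribution of the tuple. Lemma 4 therefore gives
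$$\mathbb EX(f')\le(1+\eta)\varphi'(t)\le\varphi'(t)+\eta L.$$
Take expectations, apply Jensen's inequality and (16), and divide by $t\ge\tau$:
$$2\sqrt{K-J}\Big[\sqrt{(L-\Delta/\tau)_+}-\sqrt{2\Delta}\Big]\le\Delta+\varphi'(t)-\frac{\varphi(t)}t+\eta L+\frac{Kb}\tau+o(1).$$

Average over $t\in[\tau,1]$ with density $1/(t\log(1/\tau))$. The terms involving $\varphi$ integrate exactly:
$$\int_\tau^1\Big(\varphi'(t)-\frac{\varphi(t)}t\Big)\frac{dt}t=\varphi(1)-\frac{\varphi(\tau)}\tau\le\Delta+o(1).$$
Letting $\rho\to\infty$ and then $\eta\to0$ proves (10).

### Step 5: Asymptotics

Assume (9), which forces $s,K,N\to\infty$. Fix $\varepsilon,\tau\in(0,1)$, and take $J=\lceil\varepsilon K\rceil$. By the upper bound and (8), $\Delta=O(\sqrt{sKN})=o(sN)$. The left side of (10) is thus $(2\sqrt{1-\varepsilon}+o(1))\sqrt{sKN}$. The last term on its right side is $O(K+N)=o(\sqrt{sKN})$. Hence
$$\liminf\frac{\Delta}{\sqrt{sKN}}\ge\frac{2\sqrt{1-\varepsilon}}{1+1/\log(1/\tau)} .$$
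Let $\varepsilon,\tau\to0$. Together with $\Delta\le\Omega$ and (8), this completes the proof. ∎

## References

[1] J. Dong, K. Yang, and Y. Shi, "Blind demixing for low-latency communication," arXiv:1801.02158, 2018.

[2] S. Ling and T. Strohmer, "Blind deconvolution meets blind demixing: Algorithms and performance bounds," *IEEE Trans. Inf. Theory*, 2017.

[3] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, 2014.

[4] J. Dong and Y. Shi, "Nonconvex demixing from bilinear measurements," *IEEE Trans. Signal Process.*, 2018.

[5] P. Jung, F. Krahmer, and D. Stöger, "Blind demixing and deconvolution at near-optimal rate," *IEEE Trans. Inf. Theory*, 2018.

[6] H. Hameed and A. Ahmed, "Blind deconvolution demixing using modulated inputs," arXiv:2602.13481, 2026.

[7] Y. Li, K. Lee, and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," *IEEE Trans. Inf. Theory*, 2017.

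[8] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," *SIAM J. Appl. Algebra Geom.*, 2017.

[9] G. B. Giannakis, Z. Wang, A. Scaglione, and S. Barbarossa, "AMOUR: Generalized multicarrier transceivers for blind CDMA regardless of multipath," *IEEE Trans. Commun.*, 2000.

[10] P. Walk, P. Jung, and B. Hassibi, "Noncoherent short-packet communication via modulation on conjugated zeros," arXiv:1805.07876, 2018.

[11] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, 2002.

[12] Y. Liang and V. V. Veeravalli, "Capacity of noncoherent time-selective Rayleigh-fading channels," *IEEE Trans. Inf. Theory*, 2004.

[13] K.-H. Ngo, S. Yang, and M. Guillaud, "The optimal DoF region for the two-user non-coherent SIMO multiple-access channel," arXiv:1806.04102, 2018.

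[14] Y. Hua and T. K. Sarkar, "Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[15] Z. Jia, H. Sun, and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

[16] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," *IEEE Trans. Inf. Theory*, 2016.

[17] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, 1970.
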